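\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\DoF}{\mathit{DoF}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\allowdisplaybreaks
\title{On the Free Degrees-of-Freedom of the Three-User\\ Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two interfering users of a real, scalar Gaussian interference channel (GIFC) share one degree-of-freedom. We ask when a third user can obtain positive degrees-of-freedom while the first two keep this total. We answer the question for every fully connected three-user GIFC, with no exceptional set, by an arithmetic criterion on the gains. At generic points of a dense family of hypersurfaces we also determine how much the third user obtains, in terms of an extremal constant for the entropy of sums. The criterion is not invariant under transposition of the gain matrix. It follows that, already for three users, the fully connected GIFCs whose degrees-of-freedom region changes when all links are reversed are dense. Finally, for a family of three-user GIFCs with two zero gains and a rational parameter $p/q\neq0,1$ in lowest terms, we show that reversal lowers the total degrees-of-freedom by an amount of exact order $1/\log(2\max\{|p|,|q|\})$.
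\end{abstract}

\section{Introduction}
In the time-invariant, real, scalar $K$-user Gaussian interference channel (GIFC) \cite{Car78}, each of $K$ transmitters sends an independent message to its own receiver, which observes a linear combination of all the inputs in Gaussian noise. When the power $P$ is large, it is natural to measure rates in units of $(1/2)\log_2P$, called degrees-of-freedom. Two users joined by a cross link can have at most one degree-of-freedom between them \cite{HN05}. Interference alignment \cite{CJ08} shows that further users can nevertheless be added at no cost to these two. For almost all gains, every user can have one half \cite{MGMK14}.

Etkin and Ordentlich \cite{EO09} discovered that this depends on the arithmetic of the gains. For a fully connected GIFC with $K>2$, a total of $K/2$ is achievable when the cross gains are rational and the direct gains are irrational algebraic numbers. It is not achievable when all gains are rational. Wu, Shamai and Verd\'u \cite{WSV15} and Stotz and B\"olcskei \cite{SB16} later expressed the degrees-of-freedom of almost all GIFCs, including the rational ones, through information dimension and through entropies of sums. G\"ul et al.\ \cite{Gul22} gave a condition for one half per user that is sufficient for all gain matrices and necessary for almost all.

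When one half per user is out of reach, these results do not say whether a third user can still get \emph{something} at no cost to the other two. In this paper we settle that question for every fully connected three-user GIFC.

The answer bears on reciprocity, that is, on whether a network performs equally well when transmitters and receivers exchange roles. Reciprocity holds for linear alignment schemes \cite{GCJ08} and for linear codes on linear deterministic networks \cite{RPV09}. It holds within a constant gap for many-to-one channels \cite{BPT10} and for two-user multi-antenna channels \cite{KV13}. Uplink--downlink versions are known for certain deterministic cellular models \cite{FW14} and for schemes that treat inter-cell interference as noise \cite{JYC19}. Solvability of wired networks need not survive reversal \cite{DZ06}, and the question for Gaussian networks is recorded as unresolved in \cite{KRV12}. We shall see that reciprocity of the degrees-of-freedom fails for three single-antenna users, the smallest possible number.

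We now state the results. As in \cite{EO09}, the entry $h_{ij}$ of the matrix $H$ is the gain from transmitter $i$ to receiver $j$, and $H$ is fully connected if no entry is zero. The reversed channel has matrix $H^T$. We write $\D(H)$ for the degrees-of-freedom region (Definition~\ref{def:region}) and $\DoF(H)$ for the largest sum of coordinates in it. For a fully connected $3\times3$ matrix, define the \emph{free degrees-of-freedom} of user 1 by
\[
F(H)=\max\{d_1:\ (d_1,d_2,d_3)\in\D(H),\ d_2+d_3=1\}.
\]
Scaling rows and columns by non-zero constants does not change $\D(H)$, and it brings $H$ to the normal form
\begin{equation}\label{eq:normal}
\begin{bmatrix} g_1&1&1\\ 1&g_2&1\\ \gamma&1&g_3\end{bmatrix},
\qquad
\begin{aligned}
\gamma&=\frac{h_{12}h_{23}h_{31}}{h_{21}h_{32}h_{13}}, & g_1&=\frac{h_{11}h_{23}}{h_{13}h_{21}},\\
g_2&=\frac{h_{22}h_{13}}{h_{12}h_{23}}, & g_3&=\frac{h_{33}h_{12}}{h_{13}h_{32}}.
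\end{aligned}
\end{equation}
Put $\lambda=g_2\gamma$ and $\mu=g_3/\gamma$. The parameters $(\gamma,g_1,g_2,g_3)$ of $H^T$ are then
\begin{equation}\label{eq:transpose}
(1/\gamma,\ g_1/\gamma,\ \lambda,\ \mu).
\end{equation}

\begin{theorem}\label{thm:criterion}
Let $H$ be any fully connected, real $3\times3$ matrix. Then $F(H)>0$ if and only if all of the following hold:
\begin{enumerate}
\item[(i)] $g_2$ and $g_3$ are irrational;
\item[(ii)] $g_1$ is not of the form $a+b\gamma$ with $a,b\in\Q$;
\item[(iii)] $\lambda\neq1$ and $\mu\neq1$.
\end{enumerate}
When they hold, $F(H)\ge1/19$.
\end{theorem}

Transposition exchanges $(g_2,g_3)$ with $(\lambda,\mu)$. The first pair has to avoid every rational number, while the second has to avoid only the number $1$. To measure this asymmetry, define for rational $\lambda\neq0$
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\sup_{A,B}\left(1-\frac{\ent(A+B)}{\ent(\lambda A+B)}\right).
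\end{equation}
Here $\ent$ is entropy, and $A,B$ range over independent, finitely valued random vectors with rational entries, not both constant. It is known that $1+\kappa(\lambda)$ is the total degrees-of-freedom of a triangular three-user GIFC \cite[Section X]{SB16}, which for $\lambda=2$ is the example studied in \cite{EO09}. We do not have a closed form for $\kappa(\lambda)$ when $\lambda\ne1$, and we shall not need one.

\begin{theorem}\label{thm:value}
Let $H$ be a fully connected, real $3\times3$ matrix for which $\lambda$ is rational. Then
\[
F(H^T)=0\qquad\text{and}\qquad F(H)\le\frac{\kappa(\lambda)}{1+2\kappa(\lambda)}.
\]
Equality holds if, in addition, conditions (i) and (ii) hold and $\mu$ is irrational.
\end{theorem}

This value is at least $1/6$ for $\lambda\neq\pm1$, and it tends to $1/4$ as the numerator or denominator of $\lambda$ grows. For example,
\[
H=\begin{bmatrix}\sqrt3&1&1\\1&\sqrt2&1\\\sqrt2&1&\sqrt3\end{bmatrix}
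\qquad\text{has}\qquad F(H)\ge\frac16,\quad F(H^T)=0 .
\]
The proofs are quantitative enough to survive rational approximation of the gains.

\begin{corollary}\label{cor:dense}
For every $K\ge3$, the fully connected matrices $H$ with rational entries and $\D(H)\neq\D(H^T)$ are dense in $\R^{K\times K}$.
\end{corollary}

For $K=2$ and non-zero direct gains, the region is a triangle if there is a cross link and a square otherwise, so three users are necessary. Our last result shows that three users also suffice to change the \emph{total} degrees-of-freedom, if two gains are allowed to vanish. The height of a fraction $p/q$ in lowest terms is $\max\{|p|,|q|\}$.

\begin{theorem}\label{thm:sum}
For real $\lambda\neq0$ let
\[
H_\lambda=\begin{bmatrix}1&0&0\\1&\lambda&\lambda\\1&1&1\end{bmatrix},
\qquad
\Delta(\lambda)=\DoF(H_\lambda)-\DoF(H_\lambda^T).
\]
If $\lambda$ is irrational or equal to $1$, then $\Delta(\lambda)=0$. If $\lambda\neq1$ is rational of height $m$, then
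\[
\frac{c}{\log_2(2m)}\le\Delta(\lambda)\le\frac{C}{\log_2(2m)}
\]
for absolute constants $c,C>0$. Moreover $\Delta(2)\ge1/756$. The lower bounds remain valid if transmitters 2 and 3 of $H_\lambda^T$ share their messages.
\end{theorem}

The channel $H_\lambda$ is a two-user uplink that interferes with a point-to-point link. With shared messages, $H_\lambda^T$ is the corresponding downlink. Thus uplink--downlink duality fails for this network at every rational $\lambda\neq0,1$.

Theorem~\ref{thm:criterion} contains the three-user case of the converse in \cite{EO09}, since a total of $3/2$ would force $F(H)=1/2$. Two of its obstructions have precedents. A cross ratio equal to $1$, as in (iii), limits the total to one by the multiple access bound of \cite{CJ09}. Relations such as $g_1=1+\gamma$ appear as obstacles to linear alignment over finite fields in \cite{Meng15}. What drives our converse is that an alignment which costs no entropy persists under \emph{every} rational change of the gain. An alignment that costs some entropy need not persist, and this is the source of the asymmetry.

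The rest of the paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:ach} proves the lower bounds on $F(H)$. Section~\ref{sec:conv} proves the upper bounds and Corollary~\ref{cor:dense}. Section~\ref{sec:example} proves Theorem~\ref{thm:sum}. Each of these three sections begins with an outline. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and definitions}\label{sec:notation}
Logarithms are to the base two. We write $\ent$, $h$ and $I$ for entropy, differential entropy and mutual information \cite{CT06}. Random vectors denoted by capital letters take finitely many values, and are called rational if their entries are. The vector $V^\ell$ consists of $\ell$ independent copies of $V$. The floor $\fl{\cdot}$ acts componentwise.

Transmitter $i$ maps a uniform message $W_i$ to $\bx_i\in\R^n$ with $\|\bx_i\|^2\le nP$. Receiver $i$ observes $\by_i=\sum_jh_{ji}\bx_j+\bz_i$, where $\bz_i$ has independent standard Gaussian entries. The capacity region $\mathcal C(H,P)$ consists of the rate vectors achievable with vanishing average probability of error.

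\begin{definition}\label{def:region}
The region $\D(H)$ is the set of all limits of sequences $\mathbf R^{(\nu)}/(\frac12\log P_\nu)$ with $P_\nu\to\infty$ and $\mathbf R^{(\nu)}\in\mathcal C(H,P_\nu)$.
\end{definition}

This set is compact, and its largest coordinate sum is the quantity $\DoF(H)$ of \cite{HN05,EO09}. Scaling a row or a column of $H$ amounts to changing a power or a noise variance by a constant factor, so it preserves $\D(H)$, as in \cite[Lemma 1]{EO09}.

\begin{lemma}\label{lem:kappa}
Let $\lambda\ne0$ be rational of height $m$, and let $\kappa=\kappa(\lambda)$. For independent rational $A,B$,
\begin{equation}\label{eq:twosided}
\ent(A+B)\ge(1-\kappa)\ent(\lambda A+B),\qquad \ent(\lambda A+B)\ge(1-\kappa)\ent(A+B).
\end{equation}
We have $\kappa(1)=0$, and $1/17<\kappa\le1/2$ if $\lambda\neq1$. If $m\ge2$, then $\kappa\ge1/4$ and $1-2\kappa\le1/\log m$.
\end{lemma}
\begin{proof}
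The first inequality is the definition, and the second is the first applied to the pair $(B,\lambda A)$. Since $\ent(\lambda A+B)\le\ent(A)+\ent(B)\le2\ent(A+B)$, we have $\kappa\le1/2$.

Write $\lambda=p/q$ in lowest terms. An integer solution of $pa+qb=0$ has $q\mid a$ and $p\mid b$. Hence
\begin{equation}\label{eq:inj}
(a,b)\mapsto\lambda a+b\quad\text{is injective on }\{0,\dots,m-1\}^2 .
\end{equation}
For $m\ge2$, two fair bits give $\kappa\ge1-\frac{3/2}{2}=\frac14$. Two uniform variables on $\{0,\dots,m-1\}$ give $\kappa\ge1-\log(2m)/(2\log m)$, which is the last claim.

For $\lambda=-1$, take two Bernoulli$(1/4)$ variables. Their sum has probabilities $(9,6,1)/16$ and entropy $1.2475\ldots$, while their difference has probabilities $(3,10,3)/16$ and entropy $1.3294\ldots$. The ratio is less than $16/17$.
\end{proof}

\section{GIFCs in which the third user comes for free}\label{sec:ach}
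In this section we prove the lower bounds in Theorems~\ref{thm:criterion} and~\ref{thm:value}. The scheme has two layers.

In the first layer all three users send uniform integers from a long interval. Conditions (i) and (ii) make these decodable. The interference aligns almost perfectly at receivers 2 and 3, but in general it does not align at receiver 1, which therefore carries a larger load than the others.

In the second layer only users 2 and 3 transmit. Their signals remain almost separable at their own receivers and overlap partly at receiver 1. Condition (iii) makes this possible. The overlap lightens the load at receiver 1, and we choose the sizes of the layers so that the three loads are equal.

We begin with a standard hashing estimate.

\begin{lemma}\label{lem:hash}
For each $\ell$, let $\varphi$ be a random function, independent of $V^\ell$, under which any two distinct values of $V^\ell$ collide with probability at most $C_02^{-\ell\ent(V)}$. If $C_0$ does not depend on $\ell$, then $\ent(\varphi(V^\ell)\mid\varphi)\ge\ell\ent(V)-o(\ell)$.
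\end{lemma}
\begin{proof}
Let $\pi$ be the distribution of $V^\ell$. For each $v$, Jensen's inequality gives
\[
E_\varphi\Big[-\log\!\!\sum_{v':\,\varphi(v')=\varphi(v)}\!\!\pi(v')\Big]
\ge-\log\big(\pi(v)+C_02^{-\ell\ent(V)}\big)
\ge\min\{-\log\pi(v),\ell\ent(V)\}-\log(1+C_0).
\]
Average over $v$ and apply the law of large numbers.
\end{proof}

The next lemma is a form of \cite[Proposition 1]{SB16}, which was derived there from a theorem of Hochman \cite{Hoc14}. We include a direct proof of the version that we need.

\begin{lemma}\label{lem:ach}
Let $H$ be any real $K\times K$ matrix, let $V_1,\dots,V_K$ be independent random vectors in $\R^k$, and let $Y_i=\sum_jh_{ji}V_j$. If $L>0$ and $L\ge\max_i\ent(Y_i)$, then the vector with coordinates $I(V_i;Y_i)/L$ lies in $\D(H)$.
\end{lemma}
\begin{proof}
Let $a$ be uniform on $[0,1]^{k\ell}$ and put $\psi(v)=2^{\ell L}\langle a,v\rangle$. Distinct values $y,y'$ of $Y_i^\ell$ differ in some coordinate by at least a constant $\eta>0$ that does not depend on $\ell$. Hence $\fl{\psi(y)}=\fl{\psi(y')}$ with probability at most $(2/\eta)2^{-\ell L}$. By Lemma~\ref{lem:hash}, the non-negative quantities $\ell\ent(Y_i)-\ent(\fl{\psi(Y_i^\ell)})$ have mean $o(\ell)$ over $a$. Fix $a$ for which their sum is $o(\ell)$.

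Use the scalar inputs $x_j=\psi(V_j^\ell)$. They satisfy a peak power constraint $P$ with $\frac12\log P=\ell L+O(\log\ell)$, and the outputs are $y_i=\psi(Y_i^\ell)+z_i$. Random codes with interference treated as noise achieve all rates below
\begin{align*}
I(x_i;y_i)&=I(x_1,\dots,x_K;y_i)-I(x_1,\dots,x_K;y_i\mid x_i)\\
&\ge I(\fl{\psi(Y_i^\ell)};y_i)-\ell\ent(Y_i\mid V_i).
\end{align*}
The integer $\fl{y_i}-\fl{\psi(Y_i^\ell)}$ has bounded second moment, and therefore bounded entropy. So the right side is at least $\ell I(V_i;Y_i)-o(\ell)$. Let $\ell\to\infty$.
\end{proof}

The following lemma supplies the second layer.

\begin{lemma}\label{lem:pair}
Let $\lambda\ne0$ be rational, let $\beta>0$, and let $A_0,B_0$ be independent rational vectors with $\ent(A_0+B_0)<(1-\beta)\ent(\lambda A_0+B_0)$. For every $\epsilon>0$ there are independent $A,B$, with values in Cartesian powers of the supports of $A_0,B_0$, such that $s=\ent(A)+\ent(B)$ satisfies
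\begin{equation}\label{eq:pair}
s\ge1/\epsilon,\qquad \ent(\lambda A+B)\ge(1-\epsilon)s,\qquad \ent(A+B)\le(1-\beta)s .
\end{equation}
\end{lemma}
\begin{proof}
Let $Y_0=\lambda A_0+B_0$. By the Slepian--Wolf theorem and Fano's inequality \cite{CT06}, there is a function $\Phi$ of $B_0^\ell$ with
\[
\ent(\Phi)\le\ell\ent(B_0\mid Y_0)+o(\ell),\qquad \ent(B_0^\ell\mid Y_0^\ell,\Phi)=o(\ell).
\]
The second relation gives $\ent(\Phi\mid Y_0^\ell)=\ell\ent(B_0\mid Y_0)-o(\ell)$, so $I(\Phi;Y_0^\ell)=o(\ell)$. Thus, for large $\ell$,
\[
\ent(A_0^\ell+B_0^\ell\mid\Phi)+\epsilon^{-1}\ent(B_0^\ell\mid Y_0^\ell,\Phi)<(1-\beta)\ent(Y_0^\ell\mid\Phi).
\]
The same strict inequality holds conditionally on some value of $\Phi$. Let $(A,B)$ have the law of $(A_0^\ell,B_0^\ell)$ given that value. These vectors are independent because $\Phi$ depends only on $B_0^\ell$. The inequality now reads
\[
\ent(A+B)+\epsilon^{-1}\big(s-\ent(\lambda A+B)\big)<(1-\beta)\ent(\lambda A+B)\le(1-\beta)s.
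\]
This gives $s>0$ and the last two parts of \eqref{eq:pair}. Passing to independent copies makes $s\ge1/\epsilon$.
\end{proof}

\begin{lemma}\label{lem:scheme}
Let $H$ have the form \eqref{eq:normal} and satisfy (i) and (ii), and let $\beta>0$. Suppose that for every $\epsilon>0$ there are independent $A,B$ satisfying \eqref{eq:pair} with $\lambda=g_2\gamma$, and also $\ent(A+\mu B)\ge(1-\epsilon)s$. Then $F(H)\ge\beta/(1+2\beta)$.
\end{lemma}
\begin{proof}
Let $N=\lceil2^{\beta s}\rceil$ and $w=\log N$, so that $\beta s\le w\le\beta s+1$. Let $U_1,U_2,U_3$ be uniform on $\{0,\dots,N-1\}$, independent of each other and of $A,B$. Take
\[
V_1=(U_1,0),\qquad V_2=(U_2,A),\qquad V_3=(U_3,B/\gamma).
\]
Then
\begin{align*}
Y_1&=\big(g_1U_1+U_2+\gamma U_3,\ A+B\big),\\
Y_2&=\big(g_2U_2+U_1+U_3,\ (\lambda A+B)/\gamma\big),\\
Y_3&=\big(g_3U_3+U_1+U_2,\ A+\mu B\big).
\end{align*}
We have $\ent(Y_1)\le3w+(1-\beta)s$ and $\ent(Y_2),\ent(Y_3)\le2w+1+s$. So we may take $L=(1+2\beta)s+3$ in Lemma~\ref{lem:ach}.

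By (i) and (ii), the first component of $Y_i$ determines $U_i$. Hence $I(V_1;Y_1)=w$ and
\[
I(V_2;Y_2)+I(V_3;Y_3)=2w+\ent(\lambda A+B)+\ent(A+\mu B)-s .
\]
It follows that $\D(H)$ contains a point with
\begin{equation}\label{eq:point}
d_1\ge\frac{\beta s}{(1+2\beta)s+3},\qquad d_2+d_3\ge\frac{(1+2\beta-2\epsilon)s}{(1+2\beta)s+3}.
\end{equation}
Let $\epsilon\to0$, and use the compactness of $\D(H)$ and the bound $d_2+d_3\le1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:criterion} and~\ref{thm:value}]
Assume (i)--(iii). Apply Lemma~\ref{lem:pair} with the ratio $-1$, with $\beta=1/17$, and with the Bernoulli$(1/4)$ variables from the proof of Lemma~\ref{lem:kappa}. The resulting $A,B$ are binary vectors with $\ent(A-B)\ge(1-\epsilon)s$. For every real $t\notin\{0,1,-1\}$, each of $tA+B$ and $A+tB$ determines $(A,B)$ and so has entropy $s$. Since $\lambda,\mu\notin\{0,1\}$, Lemma~\ref{lem:scheme} applies and gives $F(H)\ge1/19$.

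Now assume (i) and (ii), with $\lambda$ rational and $\mu$ irrational. There is nothing to prove if $\lambda=1$. Otherwise, for any $0<\beta<\kappa(\lambda)$, Lemma~\ref{lem:pair} provides rational $A,B$ satisfying \eqref{eq:pair}. As $\mu$ is irrational, $\ent(A+\mu B)=s$. Apply Lemma~\ref{lem:scheme} and let $\beta\to\kappa(\lambda)$.
\end{proof}

\section{Upper bounds on the free degrees-of-freedom}\label{sec:conv}
We again begin with a sketch. If $d_2+d_3=1$, receivers 2 and 3 have no room to spare. Adding the signal of user 1 to that of user 2, or to that of user 3, must then add almost no entropy. We say that it is \emph{absorbed}.

If a signal is absorbed, so is the sum of any bounded number of its independent copies. One such sum has small doubling, and is therefore almost invariant under rational dilations. Hence every rational multiple of the signal is absorbed too. When (i) or (ii) fails, this forces $d_1=0$.

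When $\lambda$ is rational, the same almost invariant sums take up an entropy of $2d_1$ in the signals of users 2 and 3. That part cannot overlap at receiver 1 while staying separable at receiver 2. We remove it by conditioning on a hash. The rest can produce an overlap of at most $\kappa(1-2d_1)$, whereas user 1 needs an overlap of $d_1$. This gives the bound of Theorem~\ref{thm:value}.

\subsection{Supporting information theoretic results}
Fix $d\in\D(H)$. Choose powers $P_\nu$ and rates as in Definition~\ref{def:region}, and for each $\nu$ a code of some length $n$ with error probability at most $1/\nu$. Put $\Lambda=(n/2)\log P_\nu$. We write $f\lesssim g$ if $f\le g+o(\Lambda)$ as $\nu\to\infty$. Terms of order $n$ are $o(\Lambda)$. Constants below may depend on $H$ but not on $\nu$.

The following lemma extends the reduction to integer inputs of \cite{EO09}. It makes no arithmetic assumption on $H$.

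\begin{lemma}\label{lem:conv}
The chosen codes have the following properties.
\begin{enumerate}
\item[(a)] Any fixed rational linear combination of vectors $\fl{\theta\bx_j}$, with $\theta$ real, has entropy $\lesssim\Lambda$.
\item[(b)] Let $S$ be a function of the messages that determines $\sum_jh_{ji}\bx_j$ up to an error with bounded entries. Then $d_i\Lambda\lesssim I(W_i;S)$.
\item[(c)] For every $\theta\neq0$, we have $d_i\Lambda\lesssim\ent(\fl{\theta\bx_i})$.
\item[(d)] For every $\theta\neq0$ and every set $\mathcal J$ of users not containing $i$,
\[
\ent\Big(\sum_{j\in\mathcal J}\fl{\theta h_{ji}\bx_j}\Big)\lesssim(1-d_i)\Lambda .
\]
\end{enumerate}
Parts (a) and (b) also hold when transmitters share messages.
\end{lemma}
\begin{proof}
An integer vector of length $n$ with mean square at most $v$ per coordinate has entropy at most $(n/2)\log(2\pi e(v+1/12))$ \cite{CT06,EO09}. Clearing denominators gives (a).

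By Fano's inequality, $d_i\Lambda\lesssim I(W_i;\by_i)$. In (b), $\by_i$ is a function of $S$ plus $\be+\bz_i$, where $\be$ is a function of the messages with bounded entries. Therefore
\[
I(W_i;\by_i)\le I(W_i;S)+h(\be+\bz_i)-h(\bz_i)\le I(W_i;S)+O(n).
\]
Part (c) is the case in which $S$ consists of $\fl{\theta\bx_i}$ and all messages other than $W_i$.

For (d), give receiver $i$ the messages of all users outside $\mathcal J\cup\{i\}$, subtract their signals, and multiply by $\theta$. The result is $\theta h_{ii}\bx_i+Q+\bz'$. Here $Q$ is the integer vector in the statement, and $\bz'=\be+\theta\bz_i$ with $\be$ bounded as before. The power constraint gives $d_i\Lambda\lesssim\Lambda-h(Q+\bz')$. Since $Q=\fl{Q+\bz'}-\fl{\bz'}$,
\[
h(Q+\bz')=I(Q;Q+\bz')+h(\bz'\mid Q)\ge\ent(Q)-\ent(\fl{\bz'})+h(\theta\bz_i)\ge\ent(Q)-O(n).\qedhere
\]
\end{proof}

Parts (c) and (d) include the pairwise bound $d_i+d_j\le1$ for $i\neq j$ and $h_{ji}\neq0$.

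\subsection{Supporting results from additive combinatorics}
For independent $V$ and $X$ put
\[
J(V|X)=\ent(X+V)-\ent(X)=I(V;X+V).
\]
This depends only on the two laws, and it is unchanged if both arguments are multiplied by the same non-zero number. For independent vectors,
\begin{gather}
J(V|X+X')\le J(V|X),\label{eq:J1}\\
J(V|X)\le J(V+V'|X)\le J(V|X)+J(V'|X),\label{eq:J2}\\
J(V|X)\le J(V|T)+J(T|X).\label{eq:J3}
\end{gather}
Inequality \eqref{eq:J1} is data processing, and goes back to \cite{KV83}. The other two follow from \eqref{eq:J1} and the identity $J(V+T|X)=J(T|X)+J(V|X+T)$.

We also use Ruzsa's triangle inequality \cite{Ruz09}, in a form that allows dependence (see \cite{GMT23}). If $Z$ is independent of the pair $(U,U')$, then
\begin{equation}\label{eq:ruzsa}
\ent(U-U')+\ent(Z)\le\ent(U+Z)+\ent(U'+Z).
\end{equation}
Indeed, the right side is at least $\ent(U+Z,U'+Z)=\ent(U-U')+\ent(U+Z\mid U-U')$, and the last term is at least $\ent(Z)$.

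The next lemma is a version of \cite[Theorem 14]{WSV15}, which is in turn an entropy counterpart of the sum set lemma of \cite{EO09}.

\begin{lemma}\label{lem:dilate}
Let $\lambda\neq0$ be rational of height $m$, and put $\tau=\tau(\lambda)=4+14\log m$. Then $J(\lambda T|T)\le\tau J(T|T)$ for every $T$.
\end{lemma}
\begin{proof}
Let $e(t)=J(tT|T)$. Then $e(1/t)=e(t)$, and $e(tt')\le e(t)+e(t')$ by \eqref{eq:J3}. Let $T,T',T''$ be independent copies. Applying \eqref{eq:ruzsa} to $(T,T',T'')$ gives $e(-1)\le2e(1)$. Applying it to $(T+tT',-T',T'')$ and using \eqref{eq:J2} gives
\[
e(t+1)\le e(t)+e(1)+e(-1)\le e(t)+3e(1).
\]
Thus $e(2)\le4e(1)$, and both $e(2t)$ and $e(2t+1)$ are at most $e(t)+7e(1)$. By induction, $e(N)\le(1+7\log N)e(1)$ for positive integers $N$. Finally, $e(p/q)\le e(-1)+e(|p|)+e(|q|)$.
\end{proof}

\subsection{Main lemmas}
Lemma~\ref{lem:dilate} needs small doubling, which none of the transmitted signals need have. We obtain it by a pigeonhole argument over repeated sums, a device familiar from \cite[Chapter 2]{TV06} and \cite{Hoc14}.

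\begin{lemma}[Absorption]\label{lem:absorb}
Let $\lambda\ne0$ be rational, let $\tau=\tau(\lambda)$, let $k\ge1$ be an integer, and let $\alpha=J(V|X)$. There is a sum $T$ of one or more independent copies of $V$ such that
\begin{equation}\label{eq:T}
J(T|X)\le2^k\alpha,\qquad J(\lambda T|T)\le\frac\tau k\big(\ent(X)-\ent(V)+2^k\alpha\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:absorb}
J(\lambda V|X)\le2^k\alpha+\frac\tau k\big(\ent(X)-\ent(V)+2^k\alpha\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $T_j$ be the sum of $2^j$ independent copies of $V$. By \eqref{eq:J2}, $J(T_j|X)\le2^j\alpha$. In particular $\ent(T_k)\le\ent(X+T_k)\le\ent(X)+2^k\alpha$. Therefore
\[
\sum_{j=0}^{k-1}J(T_j|T_j)=\ent(T_k)-\ent(V)\le\ent(X)-\ent(V)+2^k\alpha.
\]
Take $T=T_j$ for the smallest term of this sum. Lemma~\ref{lem:dilate} gives \eqref{eq:T}. By \eqref{eq:J2} and \eqref{eq:J3}, $J(\lambda V|X)\le J(\lambda T|X)\le J(\lambda T|T)+J(T|X)$.
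\end{proof}

Along a sequence of codes we may let $\nu\to\infty$ first and then $k\to\infty$. For every rational $t$, this gives
\begin{equation}\label{eq:absorb0}
\ent(X)\lesssim\Lambda\ \text{ and }\ J(V|X)=o(\Lambda)\quad\Longrightarrow\quad J(tV|X)=o(\Lambda).
\end{equation}

The second lemma says that an absorbed, almost invariant part of a sum makes no contribution to the gain in \eqref{eq:kappa}.

\begin{lemma}[Removing an invariant part]\label{lem:quotient}
Let $\lambda\neq0$ be rational and $\kappa=\kappa(\lambda)$. For independent rational vectors $A,B,T$,
\[
\ent(A+B)\ge(1-\kappa)\ent(\lambda A+B)+\kappa\ent(T)-2J(T|A+B)-J(\lambda T|T).
\]
\end{lemma}
\begin{proof}
Let $u=\ent(T)$. If $u=0$, the claim is \eqref{eq:twosided}, so assume $u>0$. After a common scaling, $A,B,T$ are integer vectors.

For large $\ell$, choose a prime $M$ with $\log M=\ell u+O(1)$. Let $\varphi(v)=\langle a,v\rangle\bmod M$, where $a$ has independent uniform entries modulo $M$. Once $M$ exceeds all differences between entries of $T$, distinct values of $T^\ell$ collide with probability $1/M$. By Lemma~\ref{lem:hash} we can fix $a$ so that
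\begin{equation}\label{eq:unif}
\ent(\varphi(T^\ell))\ge\log M-o(\ell).
\end{equation}
Let $T',T''$ be independent copies of $T^\ell$, and put
\[
\tilde A=A^\ell+T',\qquad \tilde B=B^\ell+T'',\qquad Y=\lambda\tilde A+\tilde B,\qquad \Phi=(\varphi(\tilde A),\varphi(\tilde B)).
\]
Given $\Phi$, the vectors $\tilde A$ and $\tilde B$ are still independent. So \eqref{eq:twosided} yields
\begin{equation}\label{eq:cond}
\ent(\tilde A+\tilde B\mid\Phi)\ge(1-\kappa)\ent(Y\mid\Phi).
\end{equation}

We first bound the left side from above. Since $\varphi$ is additive, $\Phi$ determines $\varphi(\tilde A+\tilde B)$, and this variable has entropy at least $\ent(\varphi(T'))$. By \eqref{eq:J2} and \eqref{eq:unif},
\begin{align*}
\ent(\tilde A+\tilde B\mid\Phi)&\le\ent(\tilde A+\tilde B)-\ent(\varphi(\tilde A+\tilde B))\\
&\le\ell\big[\ent(A+B)+2J(T|A+B)-u\big]+o(\ell).
\end{align*}

For the right side, the point is that only one of the two hashes costs entropy. By \eqref{eq:unif} and \eqref{eq:J1},
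\begin{align*}
I(Y;\varphi(\tilde A))&\le I(A^\ell;\varphi(\tilde A))+I(Y;T'\mid A^\ell)\\
&\le\log M-\ent(\varphi(T'))+J(\lambda T'|B^\ell+T'')\le\ell J(\lambda T|T)+o(\ell).
\end{align*}
Conditioning further on $\varphi(\tilde B)$ costs at most $\log M$, and $\ent(Y)\ge\ell\ent(\lambda A+B)$. Thus
\[
\ent(Y\mid\Phi)\ge\ell\big[\ent(\lambda A+B)-J(\lambda T|T)-u\big]-o(\ell).
\]
Insert both bounds in \eqref{eq:cond}, divide by $\ell$, and let $\ell\to\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:criterion} and~\ref{thm:value}}
Let $H$ have the form \eqref{eq:normal}. The noiseless outputs are
\[
g_1\bx_1+\bx_2+\gamma\bx_3,\qquad \bx_1+g_2\bx_2+\bx_3,\qquad \bx_1+\bx_2+g_3\bx_3 .
\]
Let $d\in\D(H)$, put $\sigma=1-d_2-d_3\ge0$, and let $X_j=\fl{\bx_j}$. Lemma~\ref{lem:conv}(d) gives $\ent(X_1+X_2)\lesssim(1-d_3)\Lambda$ and $\ent(X_1+X_3)\lesssim(1-d_2)\Lambda$. Together with part (c), this gives
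\begin{equation}\label{eq:slack}
J(X_1|X_2)\lesssim\sigma\Lambda,\qquad J(X_1|X_3)\lesssim\sigma\Lambda.
\end{equation}
Exchanging the labels of users 2 and 3 preserves $F(H)$. It exchanges $g_2$ with $g_3$, and $\lambda$ with $\mu$. So it suffices to treat three cases.

\medskip\noindent\emph{Case 1: $g_2$ is rational.}
Lemma~\ref{lem:conv}(b) at receiver 2, with $S=(X_1+g_2X_2,X_3)$, gives
\[
d_2\Lambda\lesssim\ent(X_1+g_2X_2)-\ent(X_1)=\ent(X_2)+J(X_1/g_2|X_2)-\ent(X_1).
\]
Here $\ent(X_2)\lesssim(1-d_3)\Lambda$ and $\ent(X_1)\gtrsim d_1\Lambda$. Using \eqref{eq:absorb} and \eqref{eq:slack}, we obtain, for every $k\ge1$,
\begin{equation}\label{eq:robust}
d_1\le\sigma+2^k\sigma+\frac{\tau(g_2)}{k}\,(1+2^k\sigma).
\end{equation}
Setting $\sigma=0$ and letting $k\to\infty$ shows that $F(H)=0$. Thus (i) is necessary. In view of \eqref{eq:transpose}, this also proves that $F(H^T)=0$ in Theorem~\ref{thm:value}.

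\medskip\noindent\emph{Case 2: $g_1=a+b\gamma$ with $a,b\in\Q$.}
Let $\sigma=0$. Apply Lemma~\ref{lem:conv}(b) at receiver 1 with $S=(aX_1+X_2,\ bX_1+X_3)$. The two components are independent given $W_1$, so
\[
d_1\Lambda\lesssim I(W_1;S)\le J(aX_1|X_2)+J(bX_1|X_3).
\]
The right side is $o(\Lambda)$ by \eqref{eq:slack} and \eqref{eq:absorb0}. Thus (ii) is necessary.

\medskip\noindent\emph{Case 3: $\lambda$ is rational.}
Let $\sigma=0$ and $\kappa=\kappa(\lambda)$. We quantize the signal of user 1 in two ways:
\[
A=\fl{\bx_2},\qquad B=\fl{\gamma\bx_3},\qquad V=\fl{\bx_1},\qquad V'=\fl{\gamma\bx_1}.
\]
Apply Lemma~\ref{lem:conv}(d) at receivers 1, 2 and 3, with $\theta=1,\gamma,1$ respectively. Since $d_2+d_3=1$,
\begin{equation}\label{eq:three}
\ent(A+B)\lesssim(1-d_1)\Lambda,\qquad \ent(V'+B)\lesssim d_3\Lambda,\qquad \ent(V+A)\lesssim d_2\Lambda .
\end{equation}
By part (c), $\ent(A)\gtrsim d_2\Lambda$, $\ent(B)\gtrsim d_3\Lambda$, and $\ent(V),\ent(V')\gtrsim d_1\Lambda$. In particular, $J(V|A)$ and $J(V'|B)$ are $o(\Lambda)$.

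The noiseless output at receiver 2 is $(V'+\lambda A+B)/\gamma$ up to a bounded error. Part (b), with $S=(V',\lambda A+B)$, gives $d_2\Lambda\lesssim\ent(\lambda A+B)-\ent(B)$. Hence
\begin{equation}\label{eq:full}
\ent(\lambda A+B)\gtrsim\Lambda .
\end{equation}

None of these estimates involves the joint law of $V$ and $V'$. We may therefore replace them by copies such that $V,V',A,B$ are independent. Put $V_0=\lambda V+V'$. We claim that
\begin{equation}\label{eq:V0}
J(V_0|A+B)=o(\Lambda),\qquad \ent(V_0)\gtrsim2d_1\Lambda .
\end{equation}
The first claim follows from \eqref{eq:absorb0}, because $J(V_0|A+B)\le J(\lambda V|A)+J(V'|B)$.

For the second, consider the overlap $\ent(X)+\ent(X')-\ent(X+X')$ of two independent vectors. It is symmetric and equals $\ent(X)-J(X|X')$. By \eqref{eq:J1}, it cannot decrease when an independent summand is added to either vector. Adding $\lambda A$ to $\lambda V$ and $B$ to $V'$, we find
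\begin{align*}
\ent(V)+\ent(V')-\ent(V_0)&\le\ent(V+A)+\ent(V'+B)-\ent(V_0+\lambda A+B)\\
&\le\ent(V+A)+\ent(V'+B)-\ent(\lambda A+B)\lesssim0,
\end{align*}
by \eqref{eq:three} and \eqref{eq:full}. This proves \eqref{eq:V0}.

Fix $k$ and apply Lemma~\ref{lem:absorb} to $V_0$ and $X=A+B$. It gives a rational $T$ with
\[
\ent(T)\ge\ent(V_0)\gtrsim2d_1\Lambda,\qquad J(T|A+B)=o(\Lambda),\qquad J(\lambda T|T)\lesssim\frac{\tau(\lambda)}{k}\Lambda .
\]
Lemma~\ref{lem:quotient}, with \eqref{eq:three} and \eqref{eq:full}, now yields
\[
1-d_1\ge1-\kappa+2\kappa d_1-\tau(\lambda)/k .
\]
Letting $k\to\infty$ gives $d_1\le\kappa/(1+2\kappa)$, the upper bound of Theorem~\ref{thm:value}. Since $\kappa(1)=0$, it also shows that (iii) is necessary. Together with Section~\ref{sec:ach}, this proves both theorems. \qed

\subsection{Proof of Corollary~\ref{cor:dense}}
The points of $\D(H)$ with $d_j=0$ for all $j>3$ form the region of the leading $3\times3$ submatrix, since the other users can be silent and cannot help. So it suffices to take $K=3$.

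Any non-empty open set of matrices contains a fully connected one for which $\lambda=h_{22}h_{31}/(h_{21}h_{32})$ is rational and different from $\pm1$. Fix this $\lambda$, and regard $h_{22}=\lambda h_{21}h_{32}/h_{31}$ as a function of the other eight entries.

The parameter $g_2$ of $H^T$ equals $\lambda$. Apply \eqref{eq:robust} to $H^T$, choosing first $k$ large and then $\sigma$ small. We obtain $\sigma_0>0$, depending only on $\lambda$, such that $\D(H^T)$ has no point with
\begin{equation}\label{eq:witness}
d_1\ge1/7,\qquad d_2+d_3\ge1-\sigma_0 .
\end{equation}

For $H$, use the scheme in the proof of Lemma~\ref{lem:scheme}, with $A,B$ uniform on $\{0,1\}^\ell$ and $\beta=1/4$. If $\mu\neq\pm1$, and if the first component of each $Y_i$ determines $U_i$, then \eqref{eq:point} holds with $\epsilon=0$ and $s=2\ell$. Fix $\ell$ so large that this implies \eqref{eq:witness}. This also fixes $N$.

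The requirements of the scheme can then fail only if one of the equations
\[
g_3=\pm\gamma,\qquad v\lambda/\gamma=u,\qquad vg_3=u,\qquad vg_1=u+u'\gamma
\]
holds with integers $|u|,|u'|,|v|\le2N$ and $v\neq0$. These are finitely many non-trivial algebraic conditions on the eight free entries. An arbitrarily small perturbation makes those entries rational and avoids all the conditions. Then $h_{22}$ is rational too, and $\D(H)$ contains a point that is not in $\D(H^T)$. \qed

\section{A family of 3-user GIFC examples}\label{sec:example}
In this section we prove Theorem~\ref{thm:sum}. The noiseless outputs of the two channels are
\[
\begin{array}{llll}
H_\lambda: & \bx_1+\bx_2+\bx_3,\quad & \lambda\bx_2+\bx_3, & \lambda\bx_2+\bx_3,\\[2pt]
H_\lambda^T: & \bx_1, & \bx_1+\lambda(\bx_2+\bx_3),\quad & \bx_1+(\bx_2+\bx_3).
\end{array}
\]
We compare their degrees-of-freedom without evaluating either. For rational $\lambda$, the first equals $1+\kappa(\lambda)$. If the second came close to this value, the signal carrying message 2 would be absorbed by $\bx_1$ at receiver 3. Lemma~\ref{lem:absorb} shows that it would then be absorbed at receiver 2 as well, where it has to be decoded.

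\subsection{Achievable rates and the value of $\DoF(H_\lambda)$}
In both channels every two users are joined by a cross link, so both totals are at most $3/2$. Let $U_1,U_2,U_3$ be independent and uniform on $\{0,\dots,N-1\}$.

For $H_\lambda^T$, take $(V_1,V_2,V_3)=(U_1,U_2,U_3/\lambda)$ in Lemma~\ref{lem:ach}. Then $Y_2=\lambda U_2+(U_1+U_3)$ and $\lambda Y_3=\lambda(U_1+U_2)+U_3$. Each $Y_i$ determines $U_i$ if $\lambda$ is irrational. By \eqref{eq:inj}, the same is true if $\lambda$ has height $m\ge2$ and $N=\fl{m/2}$. In either case
\begin{equation}\label{eq:boxes}
\DoF(H_\lambda^T)\ge\frac{3\log N}{2\log N+1}.
\end{equation}
This proves $\Delta(\lambda)\le C/\log(2m)$, the case $m=1$ being trivial. For irrational $\lambda$, the inputs $(U_1,0)$, $(0,U_2)$, $(0,U_3)$ give the bound \eqref{eq:boxes} for $H_\lambda$ too. Letting $N\to\infty$ shows that both totals equal $3/2$.

From now on $\lambda$ is rational, $\kappa=\kappa(\lambda)$ and $\tau=\tau(\lambda)$. We claim that
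\begin{equation}\label{eq:up}
\DoF(H_\lambda)=1+\kappa .
\end{equation}
With $A=\fl{\bx_2}$ and $B=\fl{\bx_3}$, Lemma~\ref{lem:conv} gives $d_1\Lambda\lesssim\Lambda-\ent(A+B)$ and
\[
(d_2+d_3)\Lambda\lesssim I(W_2;\lambda A+B)+I(W_3;\lambda A+B)\le\ent(\lambda A+B)\lesssim\Lambda.
\]
By \eqref{eq:twosided}, the total is at most $1+\kappa$.

The matching lower bound is trivial for $\lambda=1$. Otherwise, let $0<\beta<\kappa$, take $A,B$ from Lemma~\ref{lem:pair}, and let $N=\lceil2^{\beta s}\rceil$. Lemma~\ref{lem:ach}, with inputs $(U_1,0)$, $(0,A)$, $(0,B)$ and $L=s+1$, gives a total of at least $(1+\beta-2\epsilon)s/(s+1)$. Letting $\epsilon\to0$ and $\beta\to\kappa$ proves \eqref{eq:up}.

\subsection{The loss in the reversed channel}
Let $d$ be achievable for $H_\lambda^T$, where $\bx_2$ and $\bx_3$ may both depend on $(W_2,W_3)$. Write $d_1+d_2+d_3=1+\kappa-\delta$. Put $X=\fl{\bx_1}$ and $U=\fl{\bx_2}+\fl{\bx_3}$. Pass to a subsequence along which the following quantities, divided by $\Lambda$, converge to the indicated limits:
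\[
\begin{aligned}
\ent(X)&\to x, &\quad \ent(X+\lambda U\mid W_3)&\to a, &\quad \ent(X+U\mid W_3)&\to a',\\
\ent(U\mid W_3)&\to v, & \ent(X+U\mid W_2)&\to b, & \ent(X+\lambda U\mid W_2)&\to b'.
\end{aligned}
\]
All the limits lie in $[0,1]$. We use Lemma~\ref{lem:conv}(a) and (b), both directly and after giving each of receivers 2 and 3 the other's message. This yields
\begin{equation}\label{eq:rates}
d_1\le x,\qquad d_2\le\min\{1-b',\,a-x\},\qquad d_3\le\min\{1-a',\,b-x\}.
\end{equation}
Adding these bounds in three ways gives
\begin{equation}\label{eq:sums}
\kappa-\delta\le a-a',\qquad \kappa-\delta\le b-b',\qquad a'-x\le1-\kappa+\delta-b'.
\end{equation}
Given either message, $X$ and $U$ are independent. So \eqref{eq:twosided} gives $a'\ge(1-\kappa)a$ and $b'\ge(1-\kappa)b$. In particular $\delta\ge0$. For $\lambda=1$, this shows that both totals equal $1$.

Assume now that $\lambda\neq1$, so that $\kappa>1/17$. From $\kappa-\delta\le b-b'\le\kappa b'/(1-\kappa)$ we get $b'\ge(1-\kappa)(1-\delta/\kappa)$. The last inequality in \eqref{eq:sums} then becomes
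\begin{equation}\label{eq:small}
a'-x\le\delta/\kappa .
\end{equation}
Since $a'\ge x$, the first inequality in \eqref{eq:sums} gives $a-x\ge\kappa-\delta$. Also $v\ge a-x$ and $a\le1$. Therefore
\begin{equation}\label{eq:large}
a-x\ge\kappa-\delta,\qquad x-v\le1-2\kappa+2\delta .
\end{equation}

Apply \eqref{eq:absorb} with $V$ distributed as $U$ given a value of $W_3$, and average over that value. The inequality is linear in the entropies, so in the limit
\[
a-x\le2^k(a'-x)+\frac\tau k\big(x-v+2^k(a'-x)\big).
\]
Substituting \eqref{eq:small} and \eqref{eq:large}, we obtain
\[
\kappa-\frac{\tau(1-2\kappa)}{k}\le\delta\left[1+\frac{2\tau}{k}+\frac{2^k}{\kappa}\Big(1+\frac\tau k\Big)\right].
\]
By Lemma~\ref{lem:kappa}, $\tau(1-2\kappa)\le18$ for every height $m$. Take $k=612$. The left side is then at least $1/17-1/34=1/34$, and the bracket is at most an absolute constant times $\tau$. Hence $\delta\ge c/\log(2m)$.

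\subsection{An explicit bound for $\lambda=2$}
The constant $c$ just obtained is very small. For $\lambda=2$ we can replace \eqref{eq:absorb} by
\begin{equation}\label{eq:two}
3J(2V|X)\le\ent(X)-\ent(V)+46J(V|X).
\end{equation}
To prove this, let $\alpha=J(V|X)$, let $S_j$ be a sum of $j$ fresh copies of $V$, and put $f(j)=\ent(S_j)$. By \eqref{eq:J1}, the increments of $f$ are non-increasing. Applying \eqref{eq:ruzsa} to $(X+V,-V,S_{10})$ and then to $(S_{10},V,S_3)$ gives
\begin{align*}
J(2V|X)&\le11\alpha+\ent(S_{10}-V)-f(10)\\
&\le11\alpha+[f(13)-f(10)]+[f(4)-f(3)]\\
&\le11\alpha+\tfrac13[f(13)-f(4)]+\tfrac13[f(4)-f(1)].
\end{align*}
Since $f(13)\le\ent(X)+13\alpha$ and $f(1)=\ent(V)$, inequality \eqref{eq:two} follows.

Averaging \eqref{eq:two} over $W_3$ as before, and using \eqref{eq:small} and \eqref{eq:large}, we find
\[
5\kappa-1\le\delta\,(5+46/\kappa).
\]
As $\kappa(2)\ge1/4$, this gives $\delta\ge1/756$. The proof of Theorem~\ref{thm:sum} is complete. \qed

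\section{Conclusion}\label{sec:conclusion}
We have determined exactly which fully connected, real, scalar three-user GIFCs let one user obtain positive degrees-of-freedom while the other two keep a total of one. The rationality of a cross ratio has two different effects. Where the alignment must be perfect, every rational value rules it out. Where a partial overlap suffices, every value other than $1$ allows it. Reversing the links exchanges the two situations, and as a result the degrees-of-freedom region fails to be reciprocal on a dense set of GIFCs for every $K\ge3$.

Two questions remain. First, our fully connected examples separate the regions $\D(H)$ and $\D(H^T)$, while the examples that separate the totals have two zero gains. We do not know whether $\DoF(H)\neq\DoF(H^T)$ is possible for a fully connected $3\times3$ matrix. Second, Theorem~\ref{thm:criterion} shows that $F$ takes no value strictly between $0$ and $1/19$, but it does not identify the smallest positive value. The proof suggests looking first at channels with $\lambda=\mu=-1$.

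\begin{thebibliography}{99}
\bibitem{BPT10} G. Bresler, A. Parekh and D. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' arXiv:0809.3554.
\bibitem{CJ08} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{CJ09} V. R. Cadambe and S. A. Jafar, ``Parallel Gaussian interference channels are not always separable,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Car78} A. B. Carleial, ``Interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{CT06} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{DZ06} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
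\bibitem{EO09} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{FW14} R. Fritschek and G. Wunder, ``Upper bounds and duality relations of the linear deterministic sum capacity for cellular systems,'' arXiv:1408.5057.
\bibitem{GCJ08} K. Gomadam, V. R. Cadambe and S. A. Jafar, ``Approaching the capacity of wireless networks through distributed interference alignment,'' arXiv:0803.3816.
\bibitem{GMT23} B. Green, F. Manners and T. Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403.
\bibitem{Gul22} R. G\"ul, D. Stotz, S. A. Jafar, H. B\"olcskei and S. Shamai, ``Canonical conditions for $K/2$ degrees of freedom,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Hoc14} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol. 180, 2014.
\bibitem{HN05} A. H\o st-Madsen and A. Nosratinia, ``The multiplexing gain of wireless networks,'' \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.
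\bibitem{JYC19} H. Joudeh, X. Yi and B. Clerckx, ``On multi-cell uplink-downlink duality with treating inter-cell interference as noise,'' arXiv:1901.05747.
\bibitem{KV83} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.
\bibitem{KRV12} S. Kannan, A. Raja and P. Viswanath, ``Approximately optimal wireless broadcasting,'' arXiv:1011.2835.
\bibitem{KV13} S. Karmakar and M. K. Varanasi, ``The capacity region of the MIMO interference channel and its reciprocity to within a constant gap,'' arXiv:1102.0267.
\bibitem{Meng15} C. Meng, A. K. Das, A. Ramakrishnan, S. A. Jafar, A. Markopoulou and S. Vishwanath, ``Precoding-based network alignment for three unicast sessions,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{MGMK14} A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: exploiting the potential of single antenna systems,'' arXiv:0908.2282.
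\bibitem{RPV09} A. Raja, V. M. Prabhakaran and P. Viswanath, ``Reciprocity in linear deterministic networks under linear coding,'' arXiv:0907.1432.
\bibitem{Ruz09} I. Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms}, vol. 34, 2009.
\bibitem{SB16} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
\bibitem{TV06} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.
\bibitem{WSV15} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\end{thebibliography}

\end{document}
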